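# PSEUDO-MONOTONE PROBLEMS BEYOND UNIFORM CONVEXITY: A COMPLEXITY TRICHOTOMY FOR BANACH FUNCTION SPACES AND A SEPARATION FROM THE MINTY CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many evaluations are needed to reduce the norm of a Lipschitz pseudo-monotone operator to $\varepsilon$, when the operator maps a Banach function space with the Fatou property into its associate space and has a zero in a given ball. Methods may be randomized, and their query points must be bounded. We prove that the worst-case number is finite for every $\varepsilon$ if and only if the space is $s$-convex for some $s>1$. It is polynomially bounded in $1/\varepsilon$ if the space has an equivalent uniformly convex norm. In every other $s$-convex space, such as $L_\infty$, it is $\exp(\varepsilon^{-\Theta(1)})$. In these latter spaces, replacing pseudo-monotonicity by the Minty condition raises the number to at least a tower of exponentials of height proportional to $\log(1/\varepsilon)$. Variational inequalities and equilibrium problems on the unit ball of $L_\infty$ are also treated.

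**Keywords.** Banach function space; Extragradient method; Minty condition; Oracle complexity; Pseudo-monotone operator.

**2020 Mathematics Subject Classification.** 65K15, 47J25, 46E30, 90C60.

## 1. Introduction

Let $C$ be a closed convex subset of a real Banach space $E$, and let $A:C\to E^*$. The variational inequality problem (VIP) asks for a point $x^*\in C$ with
$$\langle Ax^*,x-x^*\rangle\ge0,\quad\forall\,x\in C.\tag{1.1}$$
This is the equilibrium problem for $f(x,y)=\langle Ax,y-x\rangle$. When $C=E$, it is the equation $Ax^*=0$. The operator $A$ is *pseudo-monotone* if
$$\langle Ax,y-x\rangle\ge0\ \Longrightarrow\ \langle Ay,y-x\rangle\ge0,\quad\forall\,x,y\in C.\tag{1.2}$$
Applying (1.2) at a solution $x^*$ gives the *Minty condition*
$$\langle Ay,y-x^*\rangle\ge0,\quad\forall\,y\in C.\tag{1.3}$$

In [12], Korpelevich introduced the extragradient method
$$y_n=P_C(x_n-\rho Ax_n),\qquad x_{n+1}=P_C(x_n-\rho Ay_n).$$
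Solodov and Svaiter [18] gave a method of this kind that converges under (1.3). Hieu [10] obtained a strongly convergent version for pseudo-monotone equilibrium problems in Hilbert spaces.

Mewomo, Godwin, and Alakoya [15] extended this approach to $p$-uniformly convex and uniformly smooth Banach spaces. For (1.1) without fixed point constraints, their scheme reads
$$\begin{cases}u_n=\Pi_CJ^{-1}(Jw_n-\rho_nAw_n),\\ v_n=\Pi_{\zeta_n}J^{-1}(Jw_n-\rho_nAu_n),\\ x_{n+1}=J^{-1}(\gamma_nJu+(1-\gamma_n)Jv_n),\end{cases}$$
where $J$ is the duality mapping, $\Pi$ is the Bregman projection, $\zeta_n$ is a half-space, and $w_n$ combines the last two iterates.

These results share two features. They need uniform convexity, and their descent estimates use (1.2) only through (1.3). The same holds for the residual rates of Dang and Lan [3] and of Diakonikolas, Daskalakis, and Jordan [4]. In $\ell_p$, $p\ge2$, the latter gives a bound of order $\varepsilon^{-p}$, which degenerates as $p\to\infty$.

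In $\ell_\infty^d$, the mirror-prox bound [16] depends on $d$ even for monotone operators. Sherman [17] overcame this obstacle for bilinear problems by using the entries of the matrix. For convex minimization and for the effect of the feasible set on complexity, see [9, 14].

Two questions arise. In which spaces can pseudo-monotone problems be solved at a guaranteed rate? Does (1.2) give an algorithm anything that (1.3) does not?

In this paper, we answer both questions for the equation $Ax=0$ in Banach function spaces with the Fatou property. Let $A$ be $1$-Lipschitz, with values in the associate space and a zero in the unit ball. We count the evaluations that a randomized method with bounded query points needs to find $x$ with $\|Ax\|_*\le\varepsilon$. Theorem 5.1 gives the following classification for small $\varepsilon$.

| Space | Examples | Under (1.2) | Under (1.3) only |
|---|---|---|---|
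| has an equivalent uniformly convex norm | $L_p$, $1<p<\infty$ | at most polynomial | at most polynomial |
| has no such norm, but is $s$-convex for some $s>1$ | $L_\infty$, $\ell_\infty$, $\exp L$ | $\exp(\varepsilon^{-\Theta(1)})$ | at least a tower of height $c\log(1/\varepsilon)$ |
| is $s$-convex for no $s>1$ | $L_1$, $\ell_1$ | infinite | infinite |

Thus uniform convexity is not necessary for a guaranteed rate, and pseudo-monotonicity can be far more useful than the Minty condition. The separation already occurs within the class of spaces considered in [15], namely in $L_p$ for large $p$. It also holds for the VIP on the unit ball of $L_\infty$.

Our method first runs an extragradient phase. If this phase fails, then many of the observed values of $A$ have large parts with disjoint supports. These parts allow a single random point to violate many of the separating half-spaces found so far. We then use (1.2) at pairs of points that need not be solutions, and conclude that $A$ is small at the random point.

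Several ingredients have precedents. Pointwise scaling is the idea of AdaGrad [6], and the filtering of unusually large losses appears in [8]. Lemma 4.3(2) is related to the logarithmic lower bounds for Lipschitz soft-max functions in [7]. Hiding a chain of coordinates by randomization is standard [2, 5]. The recursion in Lemma 5.2 adapts the private interior-point and reproducible median algorithms of [1, 11].

Section 2 fixes the setting and the oracle model. Section 3 states the algorithm. Section 4 analyzes it and treats constrained problems. Section 5 constructs the worst-case examples and proves the classification. Section 6 concludes.

## 2. Preliminaries

Throughout, $E$ is a *Banach function space* over a $\sigma$-finite measure space $\Omega$. That is, $E$ is a Banach space of measurable real functions that contains an a.e. positive function, and $|x|\le|y|$ with $y\in E$ implies $x\in E$ and $\|x\|\le\|y\|$. We assume the *Fatou property*: if $0\le x_n\uparrow x$ and $\sup_n\|x_n\|<\infty$, then $x\in E$ and $\|x_n\|\uparrow\|x\|$.

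Write $\langle\varphi,x\rangle=\int\varphi x$. The *associate space* $E'\subset E^*$ consists of the functions $\varphi$ with
$$\|\varphi\|_*:=\sup_{\|x\|\le1}\langle|\varphi|,|x|\rangle<\infty.$$
By the Lorentz–Luxemburg theorem, $E''=E$ isometrically [19]. For example, $(L_\infty)'=L_1$.

**Definition 2.1.** The space $E$ is *$s$-convex*, respectively *$p$-concave*, with constant $M$ if, for all finite families,
$$\Big\|\Big(\sum|x_i|^s\Big)^{1/s}\Big\|\le M\Big(\sum\|x_i\|^s\Big)^{1/s},\quad\text{respectively}\quad\Big(\sum\|x_i\|^p\Big)^{1/p}\le M\Big\|\Big(\sum|x_i|^p\Big)^{1/p}\Big\|.$$

**Lemma 2.1.** *[13, Sections 1.d and 1.f] Let $1<s,p<\infty$, with conjugate exponents $s',p'$.*

1. *$E$ is $s$-convex if and only if $E'$ is $s'$-concave, and $E$ is $p$-concave if and only if $E'$ is $p'$-convex. Convexity passes to smaller exponents and concavity to larger ones.*
2. *If $E$ is $s$-convex, it has an equivalent lattice norm that is $s$-convex with constant one. The corresponding associate norm is $s'$-concave with constant one.*
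3. *If $E$ is $p$-concave for no finite $p$, then for every $d$ there are disjointly supported $b_1,\dots,b_d\in E$ with $\|b_i\|>1/2$ and $\|\sum|b_i|\|\le1$.*
4. *$E$ has an equivalent uniformly convex norm if and only if it is $s$-convex and $p$-concave for some $1<s,p<\infty$.*

We use the convention $0/0=0$.

**Lemma 2.2.** *Let $E'$ be $q$-concave with constant one, where $2\le q<\infty$.*

1. *For $\varphi_1,\dots,\varphi_k\in E'$,*
$$\Big(\sum\|\varphi_a\|_*^q\Big)^{1/q}\le\Big\|\Big(\sum\varphi_a^2\Big)^{1/2}\Big\|_*\le2\max_{\pm}\Big\|\sum\pm\varphi_a\Big\|_*.$$
2. *Let $\psi,\varphi\in E'$, where $\psi\ge0$, $\varphi=0$ on $\{\psi=0\}$, and $\varphi^2/\psi\in E'$. Then*
$$\|\psi+\varphi\|_*+\|\psi-\varphi\|_*\le2\|\psi\|_*+(q-1)\|\varphi^2/\psi\|_*.$$

*Proof.* The first inequality in (1) follows from $q$-concavity and $q\ge2$. The second follows by applying Khintchine's inequality pointwise. For (2), the Bonami–Beckner two-point inequality [13, Section 1.e] gives
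$$\Big(\frac{|\psi+\varphi|^q+|\psi-\varphi|^q}2\Big)^{1/q}\le\big(\psi^2+(q-1)\varphi^2\big)^{1/2}\le\psi+\frac{q-1}2\,\frac{\varphi^2}\psi.$$
By $q$-concavity, the norm of the left side is at least $\frac12(\|\psi+\varphi\|_*+\|\psi-\varphi\|_*)$. □

**Definition 2.2.** Let $\mathcal M(E)$ be the class of $1$-Lipschitz operators $A:E\to E'$ that have a zero $x^*$ with $\|x^*\|\le1$ satisfying (1.3) on $E$. Let $\mathcal P(E)\subset\mathcal M(E)$ be the class of $1$-Lipschitz pseudo-monotone operators $A:E\to E'$ that have a zero in the closed unit ball.

**Definition 2.3.** A *method with $N$ evaluations* chooses points $x_1,\dots,x_N\in E$. Each $x_j$ is a function of $Ax_1,\dots,Ax_{j-1}$ and of a random seed. All points must lie in a ball whose radius $\rho$ is arbitrary but is fixed with the method.

We denote by $N_{\mathcal P}(E,\varepsilon)$ the least $N$ for which some method achieves
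$$\min_{j\le N}\|Ax_j\|_*\le\varepsilon$$
with probability at least $2/3$ for every $A\in\mathcal P(E)$. It is $\infty$ if there is no such $N$. The number $N_{\mathcal M}(E,\varepsilon)$ is defined in the same way.

A Lipschitz constant $L$ and a zero of norm at most $R$ are handled by rescaling, which replaces $\varepsilon$ by $\varepsilon/(LR)$. Similarly, passing to an equivalent norm changes $\varepsilon$ only by a constant factor. Finally, let $\operatorname{tow}(0)=1$ and $\operatorname{tow}(h+1)=2^{\operatorname{tow}(h)}$.

## 3. The Algorithm

We now describe the method for $C=E$.

**Assumption 3.1.**

1. $E'$ is $q$-concave with constant one, where $2\le q<\infty$.
2. $A\in\mathcal P(E)$ and $0<\varepsilon<1$.

Define
$$g(x)=\frac{Ax}{\max\{\|Ax\|_*,\varepsilon\}}.\tag{3.1}$$
Then $\|g\|_*\le1$, and $g$ inherits each of (1.2) and (1.3) from $A$. Since the radial retraction onto a ball is $2$-Lipschitz, $g$ is $(2/\varepsilon)$-Lipschitz.

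The trial points come from the following rule, which has a parameter $\eta>0$. Given $R_1,\dots,R_j\in E'$ and nonnegative $V_1,\dots,V_j\in E'$, put
$$G_j=\sum_{i\le j}R_i,\qquad W_j=\sum_{i\le j}V_i,\qquad\psi_j=(G_j^2+\eta^2W_j^2)^{1/2},$$
with $G_0=W_0=0$. Choose $e_j\ge0$ with $\|e_j\|\le1$ and $\langle\psi_j,e_j\rangle\ge\|\psi_j\|_*-\eta$, and set
$$z_{j+1}=-e_jG_j/\psi_j.\tag{3.2}$$
Note that $\|z_{j+1}\|\le1$.

For $\tau\ge1$, let $\pi_\tau(t)=\tau e^{-\tau t}/(1-e^{-\tau})$. This is a probability density on $[0,1]$.

**Algorithm 3.1.**

**Initialization.** Set
$$\eta=\frac\varepsilon{64},\quad\theta=\frac{\eta^2}q,\quad\sigma=\frac{\eta\theta}2,\quad D=\frac{24}\sigma,\quad\tau=\frac{720D^3}{\varepsilon^2},\quad k=\lceil e^{2q\tau}\rceil,\quad n=\Big\lceil\frac{2k}\sigma\Big\rceil.$$

**Step 1.** For $j=1,\dots,n$, compute $z_j$ by (3.2) and put $S_{j,0}=\Omega$. For $a=1,\dots,n$, do the following.

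- Set $z_{j,a}=z_j1_{S_{j,a-1}}$. If $\|Az_{j,a}\|_*\le\varepsilon$, return $z_{j,a}$ and stop.
- Otherwise choose $v$ with $\|v\|\le1$ and $\langle g(z_{j,a}),v\rangle\ge3/4$, and set
$$w_{j,a}=z_{j,a}-\frac\varepsilon8v,\qquad g_{j,a}=g(w_{j,a}),\qquad S_{j,a}=\Big\{\frac1n\sum_{b\le a}|g_{j,b}|\le\theta W_{j-1}\Big\}.$$

Before passing to the next $j$, set
$$R_j=\frac1n\sum_ag_{j,a}1_{S_{j,a}},\qquad V_j=\frac1n\sum_a|g_{j,a}|.$$

**Step 2.** Select a row or a column of the array $(w_{j,a},g_{j,a})$, written $(w_a,g_a)_{a\le n}$, for which
$$\big\|\max_a|g_a|\big\|_*\ge\sigma n.\tag{3.3}$$

**Step 3.** Partition $\Omega$ into measurable sets $H_a$ such that $|g_a|=\max_b|g_b|$ on $H_a$. Choose $u\ge0$ with $\|u\|\le1$ and $\langle\max_a|g_a|,u\rangle\ge\frac34\sigma n$. Put
$$d_a=D\,u\operatorname{sign}(g_a)1_{H_a}.$$
Keep $k$ indices with $\langle g_a,d_a\rangle\ge6$, and relabel them $1,\dots,k$.

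**Step 4.** Draw $\xi_1,\dots,\xi_k$ independently with density $\pi_\tau$, and return
$$y=\frac1k\sum_{a=1}^kw_a+\sum_{a=1}^k\xi_ad_a.$$

**Remark 3.1.** The parameters depend only on $q$ and $\varepsilon$. In particular, $q=2$ works for all spaces $L_p$ and $\ell_p^d$ with $2\le p\le\infty$.

**Remark 3.2.** The analysis of Steps 1–3 uses only (1.3). Pseudo-monotonicity is needed for Step 4.

## 4. Convergence Analysis

We first show that the algorithm is well defined.

**Lemma 4.1.** *Let Assumption 3.1(1) hold, and let $\theta=\eta^2/q$. Suppose that $\|V_j\|_*\le1$ and $|R_j|\le\min\{V_j,\theta W_{j-1}\}$ for $j\le n$. Then the points (3.2) satisfy*
$$\sum_{j=1}^n\langle R_j,z_j-x\rangle\le3\eta n\quad\text{whenever }\|x\|\le1.$$

*Proof.* Put $\varphi=G_{j-1}R_j/\psi_{j-1}$. Since $|G_{j-1}|\le\psi_{j-1}$ and $\eta W_{j-1}\le\psi_{j-1}$,
$$\frac{\varphi^2}{\psi_{j-1}}\le\frac{R_j^2}{\psi_{j-1}}\le\frac\eta qV_j.$$
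The triangle inequality in $\mathbb R^2$ and the concavity of the square root give
$$\psi_j\le\big(G_j^2+\eta^2W_{j-1}^2\big)^{1/2}+\eta V_j\le\psi_{j-1}+\varphi+\frac{R_j^2}{2\psi_{j-1}}+\eta V_j.$$
By the choice of $e_{j-1}$,
$$\|\psi_{j-1}-\varphi\|_*\ge\langle\psi_{j-1}-\varphi,e_{j-1}\rangle\ge\|\psi_{j-1}\|_*-\eta+\langle R_j,z_j\rangle.$$
Lemma 2.2(2) therefore yields
$$\|\psi_{j-1}+\varphi\|_*\le\|\psi_{j-1}\|_*-\langle R_j,z_j\rangle+\eta+\frac{q-1}q\eta.$$
Hence $\|\psi_j\|_*\le\|\psi_{j-1}\|_*-\langle R_j,z_j\rangle+3\eta$. Sum over $j$ and use $-\langle G_n,x\rangle\le\|\psi_n\|_*$. □

**Lemma 4.2.** *Let Assumption 3.1(1) hold, and let $A\in\mathcal M(E)$. Run Step 1 with any $n\ge1$. If it does not stop, then some row or column satisfies (3.3). If also $n\ge2k/\sigma$, then Step 3 can be carried out.*

*Proof.* We have $\|g_{j,a}-g(z_{j,a})\|_*\le1/4$. By (1.3),
$$\langle g_{j,a},z_{j,a}-x^*\rangle\ge\langle g_{j,a},z_{j,a}-w_{j,a}\rangle\ge\frac\varepsilon8\Big(\frac34-\frac14\Big)=4\eta.\tag{4.1}$$
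Let $\sigma'n$ be the largest value of the left side of (3.3) over all rows and columns.

For fixed $j$, the sets $S_{j,a}$ decrease, so the sets $S_{j,a-1}\setminus S_{j,a}$ are disjoint. Thus
$$\frac1n\sum_a\langle g_{j,a},z_{j,a}\rangle=\langle R_j,z_j\rangle+\frac1n\Big\langle\sum_ag_{j,a}1_{S_{j,a-1}\setminus S_{j,a}},z_j\Big\rangle\le\langle R_j,z_j\rangle+\sigma'.\tag{4.2}$$

Next, $|\frac1n\sum_ag_{j,a}-R_j|\le V_j1_{\{V_j>\theta W_{j-1}\}}$. Fix a point of $\Omega$, and let $i$ be the last index with $V_i>\theta W_{i-1}$ there, if one exists. The sum of these bounds over $j$ is at most $W_i\le(1+1/\theta)V_i$. Consequently,
$$\sum_j\Big|\frac1n\sum_ag_{j,a}-R_j\Big|\le\Big(1+\frac1\theta\Big)\max_jV_j\le\Big(1+\frac1\theta\Big)\frac1n\sum_a\max_j|g_{j,a}|.$$
The last function has norm at most $(1+1/\theta)\sigma'n$. Averaging (4.1), and using (4.2) and Lemma 4.1, we obtain
$$4\eta\le3\eta+(2+1/\theta)\sigma'\le3\eta+2\sigma'/\theta.$$
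Hence $\sigma'\ge\sigma$.

In Step 3, the numbers $\langle|g_a|1_{H_a},u\rangle$ lie in $[0,1]$ and have sum at least $\frac34\sigma n$. So at least $\sigma n/2\ge k$ of them are at least $\sigma/4$. For these indices, $\langle g_a,d_a\rangle\ge D\sigma/4=6$. □

In the next two lemmas, $\xi\in[0,1]^k$ has independent coordinates with density $\pi_\tau$, and $\xi^a$ denotes $\xi$ with its $a$-th coordinate replaced by $1$. The first lemma says that a Lipschitz map hardly depends on a typical coordinate and cannot single out the large coordinates.

**Lemma 4.3.** *Let Assumption 3.1(1) hold. Let $\Phi:[0,1]^k\to E'$ be $L$-Lipschitz for the maximum norm, with $\|\Phi\|_*\le1$. Then*

1. $\displaystyle\frac1k\sum_a\mathbb E\|\Phi(\xi^a)-\Phi(\xi)\|_*\le2Le^\tau k^{-1/q}$;
2. $\displaystyle\mathbb E\Big\langle|\Phi(\xi)|,\sum_a\xi_a|d_a|\Big\rangle\le\frac{1+2L}\tau\Big\|\sum_a|d_a|\Big\|$ *for all $d_1,\dots,d_k\in E$.*

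*Proof.* Extend $\Phi$ to $\mathbb R^k$ by truncating the coordinates, and convolve with a smooth approximate identity. This preserves both bounds and approximates $\Phi$ uniformly. We may therefore assume that $\Phi$ is $C^1$. Then $\|\sum\pm\partial_a\Phi\|_*\le L$, and Lemma 2.2(1) gives, at every point,
$$\frac1k\sum_a\|\partial_a\Phi\|_*\le2Lk^{-1/q},\qquad\big\|\max_a|\partial_a\Phi|\big\|_*\le2L.\tag{4.3}$$

The quantity $\|\Phi(\xi^a)-\Phi(\xi)\|_*$ is at most the integral of $\|\partial_a\Phi\|_*$ over $[0,1]$ in the $a$-th variable. Since $\pi_\tau\ge e^{-\tau}$, its expectation is at most $e^\tau\,\mathbb E\|\partial_a\Phi(\xi)\|_*$. This proves (1).

For a nonnegative Lipschitz function $\omega$ on $[0,1]$, integration by parts with $\pi_\tau'=-\tau\pi_\tau$ gives
$$\tau\int_0^1t\,\omega\,\pi_\tau\,dt=-\omega(1)\pi_\tau(1)+\int_0^1(\omega+t\omega')\pi_\tau\,dt\le\int_0^1(\omega+|\omega'|)\pi_\tau\,dt.\tag{4.4}$$
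Apply this in the $a$-th variable to $\omega_a=\langle|\Phi|,|d_a|\rangle$, for which $|\partial_a\omega_a|\le\langle|\partial_a\Phi|,|d_a|\rangle$ almost everywhere. Summing over $a$ and using (4.3) proves (2). □

The following lemma is the key step. We state it for two settings:

- $C=E$, and $T$ is the identity;
- $C$ is the closed unit ball of $E=L_\infty$, and $T$ is pointwise truncation to $[-1,1]$.

In both settings, $T$ maps $E$ into $C$, fixes $C$, and satisfies $|Tx-Tx'|\le|x-x'|$.

**Lemma 4.4.** *Let Assumption 3.1(1) hold. Let $g:C\to E'$ be pseudo-monotone and $\Lambda$-Lipschitz, with $\Lambda\ge1$ and $\|g\|_*\le1$. Let $D\ge4$, $0<\delta\le1$, $\tau\ge1$, and $k\ge e^{2q\tau}$. Let $w_a,d_a\in E$ for $a\le k$, let $(\lambda_a)$ be a probability vector, and put $\bar w=\sum\lambda_aw_a$. Suppose that*

1. *$\|w_a\|\le2$, and $C$ contains $\bar w+d_a$ and the closed ball of radius $\delta$ about $w_a$, for every $a$;*
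2. *$\|\sum|d_a|\|\le D$ and $\max_a\lambda_a\le2/(\delta k)$;*
3. *$\langle g(w_a),\bar w+d_a-w_a\rangle\ge2\delta$ whenever $\lambda_a>0$.*

*Then $y(\xi)=T(\bar w+\sum\xi_ad_a)$ satisfies*
$$\mathbb E\|g(y(\xi))\|_*\le\frac{60\Lambda^2D^3}{\delta^2\tau}.$$

*Proof.* The map $\Phi=g\circ y$ is $\Lambda D$-Lipschitz. Put
$$y^a=y(\xi^a),\qquad Y=\sum_b\xi_b|d_b|,\qquad Z_a=\langle|g(w_a)|,Y\rangle,\qquad r=\frac\delta{3\Lambda D}.$$
By the properties of $T$,
$$|y^a-\bar w-d_a|\le Y,\qquad\|y^a-w_a\|\le D+4\le2D.\tag{4.5}$$
Taking $\omega=1$ in (4.4) gives $\mathbb E\xi_b\le1/\tau$. Hence $\mathbb EZ_a\le D/\tau$.

Fix $a$ with $\lambda_a>0$, and suppose first that $Z_a\le\delta$. Then $\langle g(w_a),y^a-w_a\rangle\ge\delta$. For every $x$ with $\|x-w_a\|\le r$, it follows that
$$\langle g(x),y^a-x\rangle\ge\delta-2\Lambda Dr-r>0.$$
Pseudo-monotonicity gives $\langle g(y^a),y^a-x\rangle\ge0$ for all such $x$. Optimizing over $x$, we obtain
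$$r\|g(y^a)\|_*\le\langle g(y^a),y^a-w_a\rangle.$$

The function $\varphi\mapsto r\|\varphi\|_*-\langle\varphi,y^a-w_a\rangle$ is $3D$-Lipschitz and vanishes at $0$. Its value at $g(y^a)$ is therefore at most $3DZ_a/\delta$, whether or not $Z_a\le\delta$. Replacing $g(y^a)=\Phi(\xi^a)$ by $\Phi(\xi)$ and using (4.5), we get
$$\begin{aligned}r\|\Phi(\xi)\|_*\le{}&\langle\Phi(\xi),\bar w-w_a\rangle+\langle|\Phi(\xi)|,|d_a|\rangle+\langle|\Phi(\xi)|,Y\rangle\\&+3D\|\Phi(\xi^a)-\Phi(\xi)\|_*+3DZ_a/\delta.\end{aligned}$$
Multiply by $\lambda_a$, sum over $a$, and take expectations. The first term on the right sums to zero. Since $k\ge\tau$ and $e^\tau k^{-1/q}\le1/\tau$, Lemma 4.3 gives
$$r\,\mathbb E\|\Phi(\xi)\|_*\le\frac{2D}{\delta\tau}+\frac{3\Lambda D^2}\tau+\frac{12\Lambda D^2}{\delta\tau}+\frac{3D^2}{\delta\tau}\le\frac{20\Lambda D^2}{\delta\tau}.$$
Dividing by $r$ completes the proof. □

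**Theorem 4.1.** *Under Assumption 3.1, Algorithm 3.1 returns a point $x$ with $\|Ax\|_*\le\varepsilon$ with probability at least $2/3$. It uses at most $\exp(Kq^4\varepsilon^{-11})$ evaluations, where $K$ is an absolute constant. All its query points, including the output, have norm at most $D+2$.*

*Proof.* Suppose that Step 1 does not stop. By Lemma 4.2, Steps 2 and 3 can be carried out. Let $\lambda_a=1/k$. We have $\|w_a\|\le2$, $\|\sum|d_a|\|\le D$, and
$$\langle g_a,\bar w+d_a-w_a\rangle\ge6-4=2.$$
Lemma 4.4, with $\delta=1$ and $\Lambda=2/\varepsilon$, gives $\mathbb E\|g(y)\|_*\le1/3$. If $\|Ay\|_*>\varepsilon$, then $\|g(y)\|_*=1$. This event therefore has probability at most $1/3$.

Counting one evaluation at the output, there are at most $2n^2+1$ evaluations. Since $D=O(q\varepsilon^{-3})$, we have $\log n=O(q\tau)=O(q^4\varepsilon^{-11})$. The bound on the query points is immediate. □

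We next turn to the VIP on the closed unit ball $C$ of $L_\infty$. For $A:C\to L_1$, put
$$\operatorname{Gap}(x)=\sup_{y\in C}\langle Ax,x-y\rangle=\langle Ax,x\rangle+\|Ax\|_*.$$

**Algorithm 4.1.**

**Initialization.** Set $q=2$, $\eta=\varepsilon^2/512$, $\theta=\eta^2/2$, $D=8/\eta^3$, $\tau=360D^3/(\eta^2\varepsilon)$, and $k=\lceil e^{4\tau}\rceil$.

**Step 1.** For $a=1,\dots,k$, compute $z_a$ by (3.2) and put $x_a=(1-\frac\varepsilon2)z_a$. If $\operatorname{Gap}(x_a)\le\varepsilon$, return $x_a$ and stop. Otherwise set
$$c_a=-\Big(1-\frac\varepsilon2\Big)\operatorname{sign}(Ax_a),\qquad w_a=x_a+\frac\varepsilon{16}(c_a-x_a),\qquad g_a=Aw_a,$$
$$V_a=|g_a|,\qquad R_a=g_a1_{\{|g_a|\le\theta W_{a-1}\}}.$$

**Step 2.** Put $H_a=\{|g_a|>\theta W_{a-1}\}\cap\{W_a>\eta W_k\}$, and define
$$\phi_a(x)=\langle g_a,x+(x_a-x)1_{H_a}-w_a\rangle,\qquad\lambda_a(x)=\frac{(\phi_a(x)-2\eta)_+}{\sum_b(\phi_b(x)-2\eta)_+}.$$
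Choose $\bar w\in\operatorname{conv}\{w_1,\dots,w_k\}$ with $\bar w=\sum\lambda_a(\bar w)w_a$.

**Step 3.** Put $d_a=(x_a-\bar w)1_{H_a}$. Draw independent $\xi_a$ with density $\pi_\tau$, and return $y=T(\bar w+\sum\xi_ad_a)$.

**Theorem 4.2.** *Let $C$ be the closed unit ball of $L_\infty$, and let $0<\varepsilon<1$. Let $A:C\to L_1$ be pseudo-monotone and $1$-Lipschitz, with $\|A\|_*\le1$. Then Algorithm 4.1 returns $x\in C$ with $\operatorname{Gap}(x)\le\varepsilon$ with probability at least $2/3$. It uses at most $\exp(K\varepsilon^{-23})$ evaluations, all in $C$, where $K$ is an absolute constant.*

*Proof.* Suppose that Step 1 does not stop. The points $x_a,c_a,w_a$ lie in $C'=(1-\frac\varepsilon2)C$. We have $\langle Ax_a,x_a-c_a\rangle>\varepsilon/2$ and $\|g_a-Ax_a\|_*\le\varepsilon/8$. Hence
$$\langle g_a,x_a-w_a\rangle\ge\frac\varepsilon{16}\Big(\frac\varepsilon2-\frac\varepsilon4\Big)=8\eta.$$
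Moreover,
$$\sum_a|g_a1_{\Omega\setminus H_a}-R_a|\le\sum_a|g_a|1_{\{W_a\le\eta W_k\}}\le\eta W_k.$$
Together with Lemma 4.1, this gives, for every $x\in C'$,
$$\sum_a\phi_a(x)=\sum_a\langle g_a,x_a-w_a\rangle-\sum_a\langle g_a1_{\Omega\setminus H_a},x_a-x\rangle\ge(8-3-2)\eta k=3\eta k.$$
Since $\phi_a\le2$ on $C'$, the weights $\lambda_a$ are well defined and continuous there, and $\lambda_a\le2/(\eta k)$. Brouwer's theorem provides $\bar w$. Finding it requires no further evaluation of $A$.

On $H_a$, we have $|g_a|>\frac\theta{1+\theta}W_a>\frac{\theta\eta}2W_k$. So each point lies in at most $2/(\theta\eta)=4/\eta^3$ of the sets $H_a$, and $\|\sum|d_a|\|\le D$. Also, $\bar w+d_a\in C'$, and $\phi_a(\bar w)>2\eta$ whenever $\lambda_a(\bar w)>0$.

Lemma 4.4 applies with $g=A$, $\Lambda=1$, and $\delta=\eta$. It gives $\mathbb E\|Ay\|_*\le\varepsilon/6$. Since $\operatorname{Gap}(y)\le2\|Ay\|_*$, Markov's inequality gives the stated probability. Finally, there are at most $2k+1$ evaluations, and $\tau=O(\varepsilon^{-23})$. □

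**Corollary 4.1.** *Let $C$ and $\varepsilon$ be as in Theorem 4.2. Let $f:C\times C\to\mathbb R$ be pseudo-monotone, in the sense that $f(x,y)\ge0$ implies $f(y,x)\le0$. Suppose that $f(x,y)\ge\langle Ax,y-x\rangle$ on $C\times C$ for a $1$-Lipschitz map $A:C\to L_1$ with $\|A\|_*\le1$. Then, with probability at least $2/3$, Algorithm 4.1 returns $x$ with $f(x,y)\ge-\varepsilon$ for all $y\in C$.*

*Proof.* If $\langle Ax,y-x\rangle\ge0$, then $f(x,y)\ge0$, so $\langle Ay,x-y\rangle\le f(y,x)\le0$. Thus $A$ is pseudo-monotone, and Theorem 4.2 applies. □

## 5. Worst-Case Examples

We now give three examples that yield lower bounds for every method in Definition 2.3. The first two use the same reduction.

Call $B:\ell_\infty^k\to\ell_1^k$ a *chain* if the following two conditions hold.

- $B$ vanishes at $\mathbf 1=(1,\dots,1)$ and satisfies (1.3) with $x^*=\mathbf 1$.
- There is $\delta>0$ with this property: if $j\le k$ and $|t_i|\le\delta$ for all $i\ge j$, then $Bt=B(t_1,\dots,t_{j-1},0,\dots,0)$, this vector is supported in $\{1,\dots,j\}$, and $\|Bt\|_1=1$.

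**Lemma 5.1.** *Suppose that $E$ is $p$-concave for no finite $p$, or that $E$ is an infinite-dimensional $L_p$ with $\max\{2,\log_2k\}\le p<\infty$. Let $B:\ell_\infty^k\to\ell_1^k$ be an $L$-Lipschitz chain, and let $\varepsilon<1/(4L)$. Then $N_{\mathcal M}(E,\varepsilon)>k$. If $B$ is pseudo-monotone, then $N_{\mathcal P}(E,\varepsilon)>k$.*

*Proof.* For every $m$, there are biorthogonal families $b_{il}\in E$ and $b'_{il}\in E'$, with $i\le k$ and $l\le m$, such that
$$\Big\|\sum_{i,l}|b_{il}|\Big\|\le1,\qquad\frac1m\sum_l\langle b'_{il},x\rangle^2\le4\|x\|^2\quad\text{for all }i\text{ and }x.\tag{5.1}$$
In the first case, take the vectors of Lemma 2.1(3). Since $E''=E$, they have biorthogonal functionals of norm at most $2$ supported on the same sets. In the second case, take disjointly supported vectors of norm $(km)^{-1/p}$ and the appropriate multiples of their norming functionals. Then $(\frac1m\sum_l|\langle b'_{il},x\rangle|^p)^{1/p}\le k^{1/p}\|x\|$, which gives (5.1).

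For independent uniform signs $\chi_{il}$, define $Q:E\to\ell_\infty^k$ and $A:E\to E'$ by
$$(Qx)_i=\frac1m\sum_l\chi_{il}\langle b'_{il},x\rangle,\qquad A=\frac1{4L}Q^*BQ.$$
We have $\|Q\|\le2$, and $t\mapsto\sum t_i\chi_{il}b_{il}$ is a right inverse of $Q$ of norm at most $1$. Hence $A\in\mathcal M(E)$ and $\|Ax\|_*\ge\|BQx\|_1/(4L)$. If $B$ is pseudo-monotone, so is $A$.

Fix a method with $k$ evaluations and radius $\rho$, and fix its seed. Consider a simulated run in which the query $x_j$ receives the answer
$$\frac1{4L}Q^*B\big((Qx_j)_1,\dots,(Qx_j)_{j-1},0,\dots,0\big).$$
Given $x_j$, this answer involves only the signs with $i\le j$. By induction, $x_j$ depends only on the signs with $i<j$. Chebyshev's inequality and (5.1) give
$$\mathbb P\big(|(Qx_j)_i|>\delta\big)\le\frac{4\rho^2}{m\delta^2}\quad\text{for }i\ge j.$$
Outside an event of probability at most $4k^2\rho^2/(m\delta^2)$, the simulated run is therefore the true run, and every answer has norm at least $1/(4L)>\varepsilon$. Take $m$ large and average over the seed. For some choice of signs, the success probability is less than $2/3$. □

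**Example 5.1.** *For every $k\ge1$, there is a pseudo-monotone chain on $\ell_\infty^k$ with Lipschitz constant at most $6\ln(4k)$.*

Put $\beta=\ln(4k)$, $c_i(t)=2e^{-\beta t_i}$, and $\Sigma_i=c_1+\dots+c_i$, with $\Sigma_0=0$. Define
$$u_i=\min\{\Sigma_i,1\}-\min\{\Sigma_{i-1},1\},\qquad Bt=-(2\|u(t)\|_1-1)_+\,u(t).$$
The map $u$ is locally Lipschitz. Where $\Sigma_{j-1}<1<\Sigma_j$, it equals $(c_1,\dots,c_{j-1},1-\Sigma_{j-1},0,\dots,0)$. Where $\Sigma_k<1$, it equals $c$. Its derivative thus has norm at most $2\beta$ almost everywhere, so $B$ is $6\beta$-Lipschitz.

Since $\Sigma_k(\mathbf 1)=1/2$, we have $B\mathbf 1=0$. If $|t_j|\le(\ln2)/\beta$, then $c_j\ge1$, which gives the second chain condition. It remains to prove pseudo-monotonicity, which also implies (1.3).

Put $\alpha_i(t)=u_i(t)/c_i(t)$. Each vector $\alpha(t)$ has the form $(1,\dots,1,a,0,\dots,0)$ with $0\le a\le1$. Any two such vectors are comparable coordinatewise. Let $\Theta_\alpha=\sum\alpha_ic_i$, which is convex. For $\alpha=\alpha(t)$,
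$$\Theta_\alpha(t)=\min\{\Sigma_k(t),1\},\qquad\nabla\Theta_\alpha(t)=-\beta u(t).$$

Suppose that $\langle Bt',t-t'\rangle>0$, and write $\alpha=\alpha(t)$ and $\alpha'=\alpha(t')$. By convexity, $\Theta_{\alpha'}(t)>\Theta_{\alpha'}(t')>1/2$. Hence $\Sigma_k(t)>1/2$, and $Bt$ is a positive multiple of $\nabla\Theta_\alpha(t)$. There are two cases.

- If $\Sigma_k(t')<1$, then $\alpha'=\mathbf 1$. Thus $\Theta_\alpha(t')\le\Sigma_k(t')<\min\{\Sigma_k(t),1\}=\Theta_\alpha(t)$.
- If $\Sigma_k(t')\ge1$, then $\Theta_{\alpha'}(t)>1=\Theta_\alpha(t)$. Thus $\alpha\le\alpha'$ and $\alpha\ne\alpha'$, so $\Theta_\alpha(t')<\Theta_{\alpha'}(t')=1=\Theta_\alpha(t)$.

In both cases, convexity gives $\langle Bt,t'-t\rangle<0$. This is the contrapositive of (1.2).

Under (1.3) alone, chains can be much longer. For probability measures on a finite ordered set, let
$$\kappa(\mu,\mu')=\max_c|\mu[\le c]-\mu'[\le c]|.$$
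Call $c$ *interior* for $\mu$ if $\omega_\mu(c):=\min\{\mu[\le c],\mu[\ge c]\}>0$.

**Lemma 5.2.** *For every integer $h\ge0$, there is a self-map $U$ of the probability measures on an ordered set of $\operatorname{tow}(h)+1$ points such that $U\mu$ is supported on points interior for $\mu$, and*
$$\|U\mu-U\mu'\|_1\le15\cdot12^h\,\kappa(\mu,\mu').$$

*Proof.* We show that such a map $U_0$ on $\{0,\dots,n\}$ with constant $L$ yields one on $\{0,\dots,2^n-1\}$ with constant $12L+96$.

For $0\le l\le n$, let $M_l$ be the largest $\mu$-measure of a dyadic interval with $2^l$ points. These numbers are nondecreasing, and $M_n=1$. Define a probability measure $\nu$ on $\{0,\dots,n\}$ by
$$\nu[\le l]=\min\{1,(6M_l-4)_+\}.$$
Write $\kappa=\kappa(\mu,\mu')$. The measures of any interval under $\mu$ and $\mu'$ differ by at most $2\kappa$, so $\kappa(\nu,\nu')\le12\kappa$.

Let $l$ be interior for $\nu$. Then $M_l>2/3$, so there is a unique dyadic interval $I$ with $2^l$ points and $\mu(I)>2/3$. If $l=0$, let $X_I=I$. Otherwise, let $X_I$ consist of the endpoints of the two halves of $I$. We claim that
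$$\sum_{c\in X_I}\omega_\mu(c)\ge\frac1{12}.\tag{5.2}$$
This is clear for $l=0$. For $l\ge1$, we have $M_{l-1}<5/6$, so one half of $I$ has measure in $(1/3,5/6)$. More than $1/12$ of the mass lies on one side of this half. Its endpoint on that side gives (5.2).

Let $P_l\mu$ be the probability measure on $X_I$ proportional to $\omega_\mu$. Define
$$U\mu=\sum_l(U_0\nu)(l)\,P_l\mu,$$
where only levels interior for $\nu$ contribute. This measure is supported on points interior for $\mu$.

Suppose that $l$ is interior for both $\nu$ and $\nu'$. If $\kappa\le1/6$, then $\mu'(I)>1/3$, so $\mu$ and $\mu'$ select the same interval. Since $|X_I|\le4$, (5.2) gives
$$\|P_l\mu-P_l\mu'\|_1\le2\cdot12\cdot4\kappa=96\kappa.$$
This bound is trivial if $\kappa>1/6$. Separating the common part of $U_0\nu$ and $U_0\nu'$, we obtain
$$\|U\mu-U\mu'\|_1\le\|U_0\nu-U_0\nu'\|_1+96\kappa\le(12L+96)\kappa.$$

Start with the identity on $k_0=3$ points, for which $L_0=6$ suffices. The recursion gives $k_{h+1}=2^{k_h-1}$ and $L_{h+1}=12L_h+96$. By induction, $k_h\ge\operatorname{tow}(h)+2$ and $L_h+9\le15\cdot12^h$. The support condition allows us to restrict the map to an initial segment. □

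**Example 5.2.** *For $k=\operatorname{tow}(h)$, there is a chain on $\ell_\infty^k$ with Lipschitz constant at most $30\cdot12^h$.*

For $t\in\mathbb R^k$, define a probability measure $\mu_t$ on $\{1,\dots,k+1\}$ by
$$\mu_t[>i]=\max_{i\le l\le k}\min\{1,(2t_l-\tfrac12)_+\},\qquad1\le i\le k.$$
With $U$ from Lemma 5.2, put $(Bt)_i=-(U\mu_t)(i)$ for $i\le k$. The Lipschitz bound follows from $\kappa(\mu_t,\mu_{t'})\le2\|t-t'\|_\infty$.

If $(Bt)_i\ne0$, then $\mu_t[>i]<1$, so $t_i<3/4$. Hence $B\mathbf 1=0$ and $\langle Bt,t-\mathbf 1\rangle\ge0$. If $|t_i|\le1/4$ for all $i\ge j$, then $\mu_t$ is supported in $\{1,\dots,j\}$ and does not depend on $t_j,\dots,t_k$. Thus $B$ is a chain.

**Example 5.3.** *If $E$ is $s$-convex for no $s>1$, then no method reaches an accuracy $\varepsilon<1/16$ with probability at least $2/3$ for all monotone operators in $\mathcal P(E)$.*

Fix a method with $k$ evaluations and radius $\rho$. Let $d=m^k$ and $\Gamma_0=\{1,\dots,d\}$. For $1\le i\le k$, let $\Gamma_i$ be a uniformly random subset of $\Gamma_{i-1}$ with $m^{k-i}$ elements. For $t\in\ell_1^d$, put
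$$T_i=\sum_{l\in\Gamma_i}t_l,\qquad\gamma_i=1-\frac i{2k},\qquad v_0=0,\qquad v_i=\max\{v_{i-1},\gamma_i-T_i\},$$
$$a_i=v_i-v_{i-1},\qquad Bt=-\sum_{i=1}^ka_i1_{\Gamma_i}.$$
Each coordinate of $B$ is one of the functions $-v_i$. So $B:\ell_1^d\to\ell_\infty^d$ is $1$-Lipschitz, and $\|Bt\|_\infty=v_k$. Also, $B$ vanishes at the coordinate vector supported on $\Gamma_k$.

The numbers $a_i$ and $v_i-\gamma_i+T_i$ are nonnegative and have product zero. If $\Delta$ denotes the difference of the values at two points, it follows that $\Delta a_i(\Delta v_i+\Delta T_i)\le0$. Therefore
$$\langle\Delta B,\Delta t\rangle=-\sum_i\Delta a_i\,\Delta T_i\ge\sum_i(\Delta v_i-\Delta v_{i-1})\Delta v_i\ge\tfrac12(\Delta v_k)^2,$$
and $B$ is monotone.

By Lemma 2.1(1), $E'$ is $q$-concave for no finite $q$. Lemma 2.1(3) gives disjointly supported $b'_1,\dots,b'_d\in E'$ with $\|b'_l\|_*>1$ and $\|\sum|b'_l|\|_*\le2$. Choose $b_l\in E$ supported on the support of $b'_l$, with $\|b_l\|\le1$ and $\langle b'_l,b_l\rangle=1$.

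The map $Qx=(\langle b'_l,x\rangle)_l$ from $E$ to $\ell_1^d$ has norm at most $2$ and a right inverse of norm at most $1$. So $A=\frac14Q^*BQ$ is a monotone member of $\mathcal P(E)$, and $\|Ax\|_*\ge\frac14\|BQx\|_\infty$.

If $\sum_{l\in\Gamma_j}|t_l|\le1/(4k)$, then $\gamma_i-T_i\le\gamma_j-T_j$ for $i>j$. In that case $a_i=0$ for $i>j$, and $\|Bt\|_\infty\ge1/4$.

As in Lemma 5.1, fix the seed and simulate the run, answering the $j$-th query with only the terms $i\le j$. Then $x_j$ depends only on $\Gamma_1,\dots,\Gamma_{j-1}$, so
$$\mathbb E\sum_{l\in\Gamma_j}|(Qx_j)_l|\le\frac{2\rho}m.$$
Outside an event of probability at most $8k^2\rho/m$, the simulated run is the true run and every answer has norm at least $1/16$. Taking $m$ large and averaging over the seed proves the claim.

We can now prove the classification.

**Theorem 5.1.** *Let $E$ be a Banach function space with the Fatou property, and let $0<\varepsilon<1$. In the model of Definition 2.3, exactly one of the following cases occurs. The constant $K$ does not depend on $\varepsilon$.*

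1. *$E$ is $s$-convex and $p$-concave for some $1<s,p<\infty$; equivalently, $E$ has an equivalent uniformly convex norm. Then*
$$N_{\mathcal P}(E,\varepsilon)\le N_{\mathcal M}(E,\varepsilon)\le K\varepsilon^{-6p}.$$
2. *$E$ is $s$-convex for some $s>1$, but is $p$-concave for no finite $p$. Then*
$$\tfrac14\exp\Big(\frac1{24\varepsilon}\Big)\le N_{\mathcal P}(E,\varepsilon)\le\exp(K\varepsilon^{-11}),$$
*whereas, for every integer $h\ge0$,*
$$N_{\mathcal M}(E,\varepsilon)>\operatorname{tow}(h)\quad\text{if }\varepsilon\le12^{-h-2}.$$
3. *$E$ is $s$-convex for no $s>1$. Then $N_{\mathcal P}(E,\varepsilon)=\infty$ for $\varepsilon<1/16$, even if the operators are required to be monotone.*

*Proof.* For the upper bounds, Lemma 2.1 allows us to renorm $E$ so that Assumption 3.1(1) holds.

In case (1), $E'$ is $p'$-convex with some constant $M$. The left side of (3.3) is therefore at most $Mn^{1-1/p}$. By Lemma 4.2, Step 1 of Algorithm 3.1 must stop if it is run with $n>(M/\sigma)^p$. Since $\sigma$ is a constant multiple of $\varepsilon^3$, this takes $O(\varepsilon^{-6p})$ evaluations.

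In case (2), the upper bound is Theorem 4.1. Lemma 5.1 and Example 5.1 give $N_{\mathcal P}(E,\varepsilon)>k$ whenever $24\ln(4k)<1/\varepsilon$, which is the exponential lower bound. Since $12^{-h-2}<1/(120\cdot12^h)$, Lemma 5.1 and Example 5.2 give the bound for $N_{\mathcal M}$.

Case (3) is Example 5.3. □

**Corollary 5.1.** *Let $L_p$ be infinite-dimensional, with $2\le p\le\infty$, and let $0<\varepsilon<1$. Then $N_{\mathcal P}(L_p,\varepsilon)\le\exp(K\varepsilon^{-11})$ with $K$ independent of $p$. On the other hand, if $h\ge2$, $p\ge\operatorname{tow}(h-1)$, and $\varepsilon\le12^{-h-2}$, then $N_{\mathcal M}(L_p,\varepsilon)>\operatorname{tow}(h)$.*

*Proof.* Apply Theorem 4.1 with $q=2$, and Lemma 5.1 with Example 5.2. □

**Corollary 5.2.** *If $L_\infty$ is infinite-dimensional, the problem of Theorem 4.2 requires at least $\frac14\exp(1/(96\varepsilon))$ evaluations in the worst case. If pseudo-monotonicity is replaced by the existence of $x^*\in C$ satisfying (1.3), it requires more than $\operatorname{tow}(h)$ evaluations whenever $4\varepsilon\le12^{-h-2}$.*

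*Proof.* Let $A$ be an operator built in Lemma 5.1 from Example 5.1 or 5.2, with zero $x^*$. Put $\tilde Ax=\frac12A(2x)$. This operator is $1$-Lipschitz and bounded by $1$. It satisfies (1.3) at $x^*/2$, and it is pseudo-monotone if $A$ is. Since $C$ contains the ball of radius $1/2$ about $x^*/2$, its gap satisfies
$$\operatorname{Gap}(x)\ge\langle\tilde Ax,x-x^*/2\rangle+\tfrac12\|\tilde Ax\|_*\ge\tfrac14\|A(2x)\|_*.$$
The lower bounds of Theorem 5.1(2) therefore apply with $4\varepsilon$ in place of $\varepsilon$. □

## 6. Conclusion

For randomized methods with bounded query points, we classified the Banach function spaces with the Fatou property according to the cost of approximately solving Lipschitz pseudo-monotone equations. An equivalent uniformly convex norm characterizes polynomial cost, and $s$-convexity for some $s>1$ characterizes finite cost. In the spaces between these two conditions, pseudo-monotonicity gives a cost exponential in a power of $1/\varepsilon$. The Minty condition gives no bound by a tower of fixed height there.

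The results count operator evaluations and measure accuracy by the residual or the gap. The algorithms are not intended for practical use. Three questions remain: the exact power of $1/\varepsilon$ in the exponent of Theorem 5.1(2), which lies between $1$ and $11$; an upper bound for the Minty class in that case; and feasible sets other than the whole space and the unit ball of $L_\infty$.
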